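# Converging Before the Network Mixes: Transposed Weights in Hierarchical Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical method PD-H of Ren and Haupt evaluates a policy over a network while leaving some directed links unused. In its experiments, gradient trackers are mixed with the transpose of the matrix $R$ that mixes the parameters. We ask whether cutting links in this way can change the order of the number of iterations. It can, and the method can even converge before its own weights have mixed. We prove, with matching lower bounds, that the governing network parameter is the smallest nonzero singular value of $I-R$. On a ring of $N$ agents with a fixed number of samples, symmetric weights need order $N^2$ iterations per digit. Cutting a quarter of the links reduces this to order $N$, without momentum or extra messages. We also show that cyclic sampling can cancel the gain, and that an unbiased gradient estimate restores it. For general strongly convex costs with condition number $\kappa$, the same weights give $O(\kappa+\sqrt\kappa N)$ iterations per digit.

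## 1. Introduction

In multi-agent policy evaluation, agents observe a common trajectory, receive private rewards, and exchange messages to estimate one value function. The total communication is the number of messages per iteration times the number of iterations. PD-H (Ren & Haupt, 2019) lowers the first factor by cutting directed links from the symmetric scheme PD-DistIAG (Wai et al., 2018). Its analysis gives the same order for the second factor as before, expressed through the spectral radii of the mixing matrices.

This paper asks whether the cuts can lower the second factor too. On a ring, faster mixing cannot do this, because every doubly stochastic chain on a cycle has mixing time $\Omega(N^2)$ (Gerencsér, 2011). The answer is nevertheless positive, owing to the transposed pairing that Ren and Haupt use in their experiments but not in their analysis. Under this pairing, disagreement circulates as a wave, and the local gradients damp it. We determine the resulting rate and show that both asymmetry and transposition are needed.

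**Related Work** Gradient tracking (Nedić et al., 2017; Qu & Li, 2018) was extended to row and column stochastic pairs by Pu et al. (2018) and Xin & Khan (2018). Later work sharpened the dependence on the network (Koloskova et al., 2021; Liang et al., 2025; Alghunaim et al., 2026), added variance reduction (Xin et al., 2020), and found exact worst-case rates for symmetric weights (Tian et al., 2026). These guarantees depend on how fast the weights mix, so with doubly stochastic weights on a ring they give at best $N^2$. Trees (You & Pu, 2024) and lifted chains (Diaconis et al., 2000) gain speed by mixing faster. Explicitly accelerated methods (Scaman et al., 2017) reach order $N$ on a ring, and we match that order. To our knowledge, ours is the first guarantee in which unaccelerated gradient tracking beats the mixing time of its weights.

We borrow several ideas. The singular value gap was studied by Chatterjee (2023), who showed that it controls empirical averages of Markov chains. Nedić et al. (2017) read symmetric gradient tracking as a primal-dual method and used exponentially weighted norms. Gharesifard & Cortés (2014) noted that a saddle flow on a digraph involves the transposed Laplacian, and may diverge without it. Our cross term follows the pattern of hypocoercivity arguments (Dolbeault et al., 2015). We measure the dual error from its best response, as in Du & Hu (2019).

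**Notation** We stack local vectors as $x=(x_1,\dots,x_N)$, with $x_i\in\mathbb R^d$ and $N\ge2$. Matrices of size $N\times N$ act on the agent index, and those of size $d\times d$ act on each block. For an irreducible row stochastic $R$, let $u^\top R=u^\top$, $\sum_iu_i=N$ and $U=\operatorname{diag}(u)$. Norms and adjoints of stacked objects refer to
$$\langle x,y\rangle=\tfrac1N\textstyle\sum_iu_ix_i^\top y_i .$$
The orthogonal projection of $x$ on consensus vectors is its mean $\bar x$, and $x^\perp=x-\bar x$.

## 2. Problem Formulation

**Policy Evaluation** The agents share $M$ transitions with features $\phi_p\in\mathbb R^d$ and discount $\gamma_0$. Put $A_p=\phi_p(\phi_p-\gamma_0\phi_{p+1})^\top$ and $D_p=\phi_p\phi_p^\top$. The private vector $b_{p,i}$ is $\phi_p$ times the reward of agent $i$. Let $A,D,b_i$ be the averages over $p$. Given $\rho\ge0$, the goal is the minimizer $\theta^*$ of $\sum_if_i$, where
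$$f_i(\theta)=\tfrac12\|A\theta-b_i\|_{D^{-1}}^2+\tfrac\rho2\|\theta\|^2 .$$

**Primal-dual Formulation** We have $f_i(\theta)=\max_w\frac1M\sum_pJ_{i,p}(\theta,w)$ with
$$J_{i,p}(\theta,w)=w^\top A_p\theta-b_{p,i}^\top w-\tfrac12w^\top D_pw+\tfrac\rho2\|\theta\|^2 .$$
Write $\nabla J_p$ for the stacked gradients in both variables, and set
$$H=\rho I+A^\top D^{-1}A,\qquad w_i^*=D^{-1}(A\theta^*-b_i),\qquad g_i^*=\nabla f_i(\theta^*).$$
Then $\sum_ig_i^*=0$.

**Convergence Time** Define
$$\mathrm{err}_k^2=\mathbb E\big[\|\theta^k-\theta^*\|^2+\|w^k-w^*\|^2\big],\qquad \Delta=\mathrm{err}_0+\max_p\|\nabla J_p(\theta^*,w^*)\|.$$
A method has *time constant* $T$ with prefactor $K$ if, for all rewards, initial points and $k$,
$$\mathrm{err}_k\le Ke^{-k/T}\Delta. \tag{1}$$
The *optimal time constant is* $\Theta(\tau)$ if some step sizes give $T=O(\tau)$ with $K=O(1)$, while all step sizes force $K(1+T)=\Omega(\tau)$.

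## 3. Algorithm and Analysis

**Algorithm 1** PD-H with transposed weights

> **Input:** $\theta^0,w^0$ and steps $\gamma_1,\gamma_2>0$. Set $s^{-1}=g^{-1}=0$, and set all stored gradients $h_p$ to zero.
>
> **for** $k\ge0$ **do**
>
> 1. *Cyclic option:* take $p_k=1+(k\bmod M)$ and $\chi=1/M$. *SAGA option:* draw a common $p_k$ uniformly and independently, and take $\chi=1$.
> 2. Set $(g^k,d^k)=\frac1M\sum_ph_p+\chi\big(\nabla J_{p_k}(\theta^k,w^k)-h_{p_k}\big)$. Then store $h_{p_k}=\nabla J_{p_k}(\theta^k,w^k)$.
> 3. Update $w^{k+1}=w^k+\gamma_2d^k$ and
> $$s^k=R^\top s^{k-1}+g^k-g^{k-1},\qquad \theta^{k+1}=R\theta^k-\gamma_1U^{-1}s^k. \tag{2}$$

For doubly stochastic $R$, the cyclic option is exactly PD-H with $R_1=R$, $C_1=R^\top$ and $R_2=C_2=I$, the configuration of its ring experiment. For symmetric $R$ it is PD-DistIAG. The scaling $U^{-1}$ for other $R$ is a modification, as is the second option, which uses the estimator of Defazio et al. (2014).

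Trackers travel against the links of $R$. Thus the physical channels are two-way, and cutting a link saves two vector messages per iteration.

**Definition 3.1.** *With $B=I-R$, the singular gap and the Dirichlet gap are*
$$\nu=\min_{\bar x=0,\ \|x\|=1}\|Bx\|,\qquad \delta=\min_{\bar x=0,\ \|x\|=1}\langle x,Bx\rangle .$$

**Assumption 1.** $A$ and $D$ are invertible.

**Assumption 2.** $R$ is nonnegative, row stochastic and irreducible, with $R_{ii}\ge\frac12$.

*Remark 1.* We have $\nu^2\le\delta\le\nu$ by Lemma 1. For symmetric $R$, both $\nu$ and $\delta$ equal the spectral gap.

The constants below depend only on upper bounds for $\rho$, $\max_p\|A_p\|$, $\max_p\|D_p\|$, $\|A^{-1}\|$, $\|D^{-1}\|$ and $u_{\max}/u_{\min}$. They have no other dependence on $M$, $N$ or $R$.

**Theorem 1.** *Under Assumptions 1–2, there are constants $c_1,c_2,C>0$ such that $\gamma_1=c_1/\tau$ gives (1) with $K=C$ and $T=C\tau$, in each of the following cases.*

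*(a) The cyclic option, with $\gamma_2=c_2/M$ and $\tau=M+\nu^{-1}+\min\{M^2,\delta^{-1}\}$.*

*(b) The SAGA option, with $\gamma_2=c_2$ and $\tau=M+\nu^{-1}$.*

For symmetric weights with gap of order $1/N$, part (a) gives $O(M+N)$. Ren and Haupt state $O(MN^2+M^3)$ in this case. The next theorem holds for every dataset and all step sizes.

**Theorem 2.** *Let Assumption 1 hold, and let $R$ be any irreducible aperiodic stochastic matrix. If Algorithm 1 satisfies (1), then $K(1+T)\ge1/\nu$. For the SAGA option, also $T\ge M-1$. For the cyclic option, also*
$$K(1+T)\ge\|(zI-R)^{-1}\|\qquad\text{whenever } z^M=1,\ z\ne1, \tag{3}$$
*and $K(1+T)\ge M/(2\pi)$.*

Under Assumptions 1–2, the optimal time constant of the SAGA option is therefore $\Theta(M+\nu^{-1})$ on **every** network. The same holds for the cyclic option when $M^2=O(\nu^{-1})$ or $R$ is symmetric. Section 4 shows that the extra term in Theorem 1(a) cannot be removed in general. We do not claim that it is necessary for every $R$.

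The effect of transposition extends beyond quadratic costs.

**Theorem 3.** *Let Assumption 2 hold. Let $f_i$ be any functions such that each $f_i/u_i$ is $\mu$-strongly convex and $L$-smooth. Run (2) with $g_i^k=\nabla f_i(\theta_i^k)$ and $\gamma_1=\gamma\le1/(24L)$, and put*
$$\tau=\max\Big\{\frac1{\gamma\mu},\ \frac{\gamma L}{\nu^2}\Big\}.$$
*Then*
$$\|\theta^k-\theta^*\|^2\le48\Big(1-\frac1{48\tau}\Big)^k\Big(\|\theta^0-\theta^*\|^2+\frac{\gamma^2}{\nu^2}\|U^{-1}g^*\|^2\Big).$$
*For every such $R$ and $\gamma$, some quadratic instance has $\|\theta^k-\theta^*\|\ge\frac12\|\theta^0-\theta^*\|>0$ for all $k\le\tau/8$.*

The admissible step does not depend on either gap. With $\kappa=L/\mu$, the choice $\gamma=\min\{1/(24L),\nu/\sqrt{\mu L}\}$ gives $\tau=\max\{24\kappa,\sqrt\kappa/\nu\}$.

Finally, both asymmetry and transposition are needed, whatever prefactor is allowed. Let $P$ be the cyclic shift on $N$ agents.

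**Proposition 1.** *(a) Let $R$ be symmetric with $0<\delta<1$. Take $d=1$, $\phi_p\equiv1$ and zero rewards. With either option, no step sizes give $\mathrm{err}_k=O(r^k)$ from every start with $r<1-\delta$.*

*(b) Let $R=(I+P)/2$, $N\ge5$ and $f_i(\theta)=\theta^2/2$. If $R^\top$ is replaced by $R$ in the iteration of Theorem 3, convergence from every start requires $\gamma=O(N^{-3})$. The time constant is then $\Omega(N^3)$.*

All proofs are in the Appendix.

## 4. Examples

We now evaluate the bounds on specific networks. All comparisons are analytic.

**Uncut Ring** For any doubly stochastic $R$ on the ring,
$$\langle x,Bx\rangle=\tfrac1{2N}\textstyle\sum_{i,j}R_{ij}|x_i-x_j|^2 .$$
Testing with the real and imaginary parts of $x_j=e^{2\pi\mathrm ij/N}$ gives $\delta\le2\pi^2/N^2$. Hence all symmetric weights need order $N^2$ iterations per digit. The weights $(\frac14,\frac12,\frac14)$ have $\nu=\sin^2(\pi/N)$ and attain this order for fixed $M$.

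**Alternately Cut Ring** Let $N$ be even and cut every second link in one direction, which is the 25% reduction of Ren and Haupt. Agent $2j$ listens only to $2j-1$, and odd agents listen to both neighbors. Each agent keeps weight $\frac12$ and divides the rest equally. The resulting $R$ is doubly stochastic.

With $a_i=x_i-x_{i-1}$, we have
$$a_{2j}=2(Bx)_{2j},\qquad a_{2j-1}=4(Bx)_{2j-1}+2(Bx)_{2j}.$$
Thus $5\|Bx\|\ge\|a\|\ge2\sin(\pi/N)\|x^\perp\|$. Together with $\nu\le\sqrt\delta$, this gives $\nu=\Theta(1/N)$.

**One-way Ring** For $R=(I+P)/2$, we have $\nu=\sin(\pi/N)$ and $\delta=\nu^2$. Its second eigenvalue has modulus $\cos(\pi/N)$. For fixed $M$, the algorithm therefore gains order $N$ digits in the time that gossip with $R$ needs to gain one.

Now let $M$ grow. Suppose $\ell=\gcd(M,N)\ge3$, and put $z=e^{2\pi\mathrm i/\ell}$. Then $(1+z^2)/2=z\cos(2\pi/\ell)$ is an eigenvalue of $R$, so (3) gives $K(1+T)\ge\ell^2/(2\pi^2)$. Whenever one of $M,N$ divides the other, the optimal time constants are consequently
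$$\Theta\big(M+N+\min\{M,N\}^2\big)\ \text{ (cyclic)},\qquad \Theta(M+N)\ \text{ (SAGA)}.$$
At $M=N$, cyclic sampling loses the whole gain. The experiments of Ren and Haupt have $M\gg N$, so we do not offer Theorem 1(a) as an explanation of their plots.

**Torus** On the $m\times m$ torus, consider the walk that steps right with probability $1/\sqrt2$ and up otherwise. Its singular gap is $\Theta(m^{-4/3})$ (Chatterjee, 2023, Theorem 2.5). We take $R$ to be its average with $I$, which halves the gap. Symmetric weights have $\nu=O(m^{-2})$, by the test vector above applied to one coordinate.

*Table 1.* Cost per digit for fixed $M$. The torus has $N=m^2$.

| Network and weights | Vectors per iteration | Iterations | Total vectors |
|---|---|---|---|
| Uncut ring, best symmetric | $4N$ | $\Theta(N^2)$ | $\Theta(N^3)$ |
| Alternately cut ring, transposed | $3N$ | $\Theta(N)$ | $\Theta(N^2)$ |
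| One-way ring, transposed | $2N$ | $\Theta(N)$ | $\Theta(N^2)$ |
| One-way ring, untransposed (exact gradients) | $2N$ | $\Omega(N^3)$ | $\Omega(N^4)$ |
| Uncut torus, symmetric | $8N$ | $\Omega(N)$ | $\Omega(N^2)$ |
| One-way torus, transposed | $4N$ | $\Theta(N^{2/3})$ | $\Theta(N^{5/3})$ |

## A. Lemmata to Prove Theorem 1

Assumptions 1–2 hold in Appendices A–C. Write $\gamma=\gamma_1$ and
$$x^k=\theta^k-\theta^*,\qquad v^k=x^{k+1}-x^k,\qquad e^k=\gamma U^{-1}(g^k-g^*).$$
The adjoint of $R$ is $R^*=U^{-1}R^\top U$. Put $Q=I-R^*R=B+B^*-B^*B$ and $\|x\|_Q^2=\langle x,Qx\rangle$.

Both $B$ and $B^*$ vanish on consensus vectors and are invertible on mean-zero vectors. Their inverses are always taken on that subspace, and have norm $1/\nu$.

**Lemma 1.** *We have $\|B\|\le1$, $\nu^2\le\delta\le\nu\le1$, and*
$$\max\{\|Bx\|^2,\ \|Qx\|^2,\ \delta\|x^\perp\|^2\}\le\|x\|_Q^2 .$$

The next lemma is the main step. It holds for an arbitrary input sequence $g^k$ in (2).

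**Lemma 2.** *Let $0<\varepsilon\le\nu/12$. There are numbers $V^k\ge\frac18\|x^k\|^2$ with $V^0\le6(\|x^0\|^2+\gamma^2\nu^{-2}\|U^{-1}g^*\|^2)$ and*
$$\begin{aligned}V^{k+1}\le{}&\Big(1-\frac\varepsilon4\Big)V^k-2\langle x^k,e^k\rangle+4\varepsilon\|x^k\|^2+\Big(12+\frac{\varepsilon}{2\nu^2}\Big)\|e^k\|^2\\&-\frac1{40}\big(\|v^k\|^2+\delta\|(x^k)^\perp\|^2\big).\end{aligned}\tag{4}$$
*Moreover, $\bar v^k=-\bar e^k$.*

For a rate $r<1$ and a finite horizon $k_0$, define
$$[a]_2^2=\sum_{k=0}^{k_0}r^{-k}\,\mathbb E\|a^k\|^2,\qquad [a]_\infty^2=\max_{0\le k\le k_0}r^{-k}\,\mathbb E\|a^k\|^2 .$$
Below, $q\in\{2,\infty\}$ and $t=\gamma_2\lambda_{\min}(D)$. We require
$$\gamma_2\|D\|\le1,\qquad 1-r\le\tfrac12\min\{t,1/M\}. \tag{5}$$
In particular, $r^{-M}\le2$. No constant depends on $k_0$. Constants written $C_0$ are independent of $c_1$ and $c_2$, while $C$ may depend on $c_2$.

**Lemma 3.** *Suppose $a^{k+1}=(I-\gamma_2D)a^k+\beta^k+\xi^k$, with $a^0$ deterministic and $\mathbb E[\xi^k\mid a^k]=0$. Under (5),*
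$$[a]_q\le2\big(t^{-1/q}\|a^0\|+t^{-1}[\beta]_q+t^{-1/2}[\xi]_q\big).$$

We also use the dual error, its distance from the best response, and the primal gradient error:
$$\omega^k=w^k-w^*,\qquad \eta^k=\omega^k-D^{-1}Ax^k,\qquad n^k=g^k-g^*-Hx^k .$$

**Lemma 4.** *For the cyclic option with $\gamma_2=c_2/M$ and $c_2$ small enough, (5) implies*
$$[\omega]_q\le C\big([x]_q+M^{1/q}\Delta\big),\qquad [n]_q\le C\big(\min\{[x]_q,M[v]_q\}+M^{1/q}\Delta\big).$$
*These bounds also hold when all sequences are replaced by their means, or all by their mean-zero parts.*

## B. Proofs of the Lemmata

**Proof of Lemma 1.** Both $R$ and $2R-I$ are stochastic with stationary vector $u$, so Jensen's inequality makes them contractions. The first fact gives $0\preceq Q\preceq I$, hence $\|Qx\|^2\le\|x\|_Q^2$. The second gives $\|Bx\|^2\le\langle x,Bx\rangle$. With Cauchy–Schwarz, this proves the claims about $\|B\|$, $\nu$ and $\delta$. Finally,
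$$\|x\|_Q^2=2\langle x,Bx\rangle-\|Bx\|^2\ge\langle x,Bx\rangle\ge\max\{\|Bx\|^2,\delta\|x^\perp\|^2\}.\qquad\square$$

**Proof of Lemma 2.** The vector $U^{-1}g^*$ has mean zero. Define mean-zero vectors by
$$y^0=\gamma(B^*)^{-1}U^{-1}g^*-(x^0)^\perp,\qquad y^{k+1}=y^k+Bx^k .$$
Let $\sigma^k=\gamma U^{-1}s^k$. By (2), one step changes $x+y$ by $-\sigma^k$ and changes $\sigma-e$ by $-B^*\sigma^k$. The identity
$$\sigma^k=e^k+B^*(x^k+y^k) \tag{6}$$
holds at $k=0$, and hence for all $k$. This is the only use of transposition.

Drop the index $k$ and mark the next iterate by $+$. Since $v=-Bx-\sigma$, we obtain
$$v=-(B+B^*)x-B^*y-e=-Qx-B^*y^+-e,\qquad y^+=y+Bx. \tag{7}$$
It follows that
$$\begin{aligned}\|x^+\|^2-\|x\|^2&=-2\|x\|_Q^2-2\|Bx\|^2-2\langle Bx,y\rangle-2\langle x,e\rangle+\|v\|^2,\\ \|y^+\|^2-\|y\|^2&=2\langle Bx,y\rangle+\|Bx\|^2,\\ \langle Bx^+,y^+\rangle-\langle Bx,y\rangle&=-\|v\|^2-\langle v,Qx+e\rangle+\|Bx\|^2 .\end{aligned}$$
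For the energy $\mathcal E=\|x\|^2+\|y\|^2+\frac32\langle Bx,y\rangle$, these give
$$\mathcal E^+-\mathcal E=-2\|x\|_Q^2+\tfrac12\|Bx\|^2-\tfrac12\|v\|^2-\tfrac32\langle v,Qx+e\rangle-2\langle x,e\rangle .$$
Apply Lemma 1 and the inequalities
$$\tfrac32\|v\|\|x\|_Q\le\tfrac25\|v\|^2+\tfrac{45}{32}\|x\|_Q^2,\qquad \tfrac32\|v\|\|e\|\le\tfrac1{20}\|v\|^2+12\|e\|^2 .$$
The result is
$$\mathcal E^+-\mathcal E\le-2\langle x,e\rangle+12\|e\|^2-\tfrac1{20}\big(\|v\|^2+\|x\|_Q^2\big). \tag{8}$$

To obtain decay of $y$, let $\Phi=\langle x+y,B^{-1}y\rangle$. By (6),
$$\begin{aligned}\Phi^+-\Phi&=-\langle\sigma,B^{-1}y\rangle+\langle x^++y^+,x^\perp\rangle\\&=-\|y\|^2-\langle e,B^{-1}y\rangle+\langle x+v+Bx,x^\perp\rangle\\&\le-\tfrac12\|y\|^2+\tfrac1{2\nu^2}\|e\|^2+3\|x\|^2+\tfrac14\|v\|^2 .\end{aligned}\tag{9}$$
Set $V=\mathcal E+\varepsilon\Phi$ and $Z=\|x\|^2+\|y\|^2$. We have $\frac14Z\le\mathcal E\le\frac74Z$ and $|\Phi|\le\frac{3}{2\nu}Z$. Thus $\frac18Z\le V\le2Z$, which gives the stated bounds on $V^k$ and $V^0$.

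Add $\varepsilon$ times (9) to (8). Then (4) follows from $\varepsilon/4\le1/40$, Lemma 1, and
$$3\|x\|^2-\tfrac12\|y\|^2\le4\|x\|^2-\tfrac14V .$$
Taking means in (7) gives $\bar v=-\bar e$. $\square$

**Proof of Lemma 3.** Suppose nonnegative numbers satisfy $X_{k+1}\le(1-t')X_k+Y_k$, where $2(1-r)\le t'\le1$. Multiply by $r^{-k}$ and use $r-1+t'\ge t'/2$. Summation and induction give, respectively,
$$\sum r^{-k}X_k\le\frac2{t'}\Big(X_0+\sum r^{-k}Y_k\Big),\qquad \max r^{-k}X_k\le X_0+\frac2{t'}\max r^{-k}Y_k . \tag{10}$$
By Young's inequality,
$$\|a^{k+1}\|^2\le(1+t)\|(I-\gamma_2D)a^k+\xi^k\|^2+\tfrac2t\|\beta^k\|^2 .$$
Since $\|I-\gamma_2D\|\le1-t$, we get
$$\mathbb E\|a^{k+1}\|^2\le(1-t)\mathbb E\|a^k\|^2+2\mathbb E\|\xi^k\|^2+\tfrac2t\mathbb E\|\beta^k\|^2 .$$
Now apply (10). $\square$

**Proof of Lemma 4.** Extend $x,\omega,\eta$ to negative times by their initial values, and extend $p_j$ periodically. Write $\operatorname{av}$ for $\frac1M\sum_{j=k-M+1}^k$. Then
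$$g^k-g^*=\operatorname{av}(\rho x^j+A_{p_j}^\top\omega^j)+\iota_1^k,\qquad d^k=\operatorname{av}(A_{p_j}x^j-D_{p_j}\omega^j)+\iota_2^k. \tag{11}$$
Here $\iota^k=-\frac1M\sum_{k-M<j<0}\nabla J_{p_j}(\theta^0,w^0)$ accounts for unvisited samples. It vanishes for $k\ge M-1$, so $[\iota]_q\le C_0M^{1/q}\Delta$.

A delay of at most $M$ changes the weights $r^{-k}$ by at most a factor $2$. For any sequence $a$ extended in this way, with increments $\dot a^k=a^{k+1}-a^k$, we therefore have
$$\big[\operatorname{av}\|a^j\|\big]_q\le2\big([a]_q+M^{1/q}\|a^0\|\big),\qquad \big[\operatorname{av}\|a^k-a^j\|\big]_q\le2M[\dot a]_q. \tag{12}$$

We claim that the recursion $\dot a^k=-\gamma_2\operatorname{av}(D_{p_j}a^j)+\beta^k$ implies
$$[a]_q\le C\big(M^{1/q}\|a^0\|+M[\beta]_q\big). \tag{13}$$
Put $\zeta^k=\operatorname{av}D_{p_j}(a^k-a^j)$, so that $\dot a=-\gamma_2Da+\gamma_2\zeta+\beta$. By (12) and Lemma 3,
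$$[\zeta]_q\le C_0c_2\big([a]_q+[\zeta]_q\big)+C_0M[\beta]_q,\qquad [a]_q\le C_0[\zeta]_q+C\big(M^{1/q}\|a^0\|+M[\beta]_q\big).$$
For small $c_2$, these two inequalities yield (13).

First apply (13) to $a=\omega$, with $\beta^k=\gamma_2(\operatorname{av}A_{p_j}x^j+\iota_2^k)$. This proves the bound on $\omega$. By (11)–(12), the same bound holds for $n$.

Next apply (13) to $a=\eta$. The matrices $A_p-D_pD^{-1}A$ average to zero, so the forcing is
$$\beta^k=\gamma_2\operatorname{av}\big((A_{p_j}-D_{p_j}D^{-1}A)(x^j-x^k)\big)+\gamma_2\iota_2^k-D^{-1}Av^k .$$
Hence $[\eta]_q\le C(M[v]_q+M^{1/q}\Delta)$. The remaining bound on $n$ follows from (12) and
$$n^k=\operatorname{av}\big((\rho I+A_{p_j}^\top D^{-1}A)(x^j-x^k)+A_{p_j}^\top\eta^j\big)+\iota_1^k .$$

Every matrix in this proof is common to all agents, so it commutes with both projections. The projections do not increase the norms of $\iota$ or of the initial errors. The proof therefore applies to each projected part. $\square$

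## C. Proof of Theorem 1

We fix $c_2$ first and then choose $c_1\le1$ small. Let $\mu_0=\lambda_{\min}(H)/u_{\max}$, $\varepsilon=\gamma\mu_0/8$ and $r=1-\varepsilon/4$. Since $\gamma\le c_1\min\{\nu,1/M\}$, these choices ensure (5) and $\varepsilon\le\nu/12$.

We have $e^k=\gamma U^{-1}(Hx^k+n^k)$ and $\langle x,U^{-1}Hx\rangle\ge\mu_0\|x\|^2$. Also,
$$\Big(12+\frac\varepsilon{2\nu^2}\Big)\|e^k\|^2\le C_0c_1\gamma\big(\|x^k\|^2+\|n^k\|^2\big).$$
Let $\tilde n^k$ be the conditional mean of $n^k$ given $p_0,\dots,p_{k-1}$. Then
$$-2\,\mathbb E\langle x^k,U^{-1}n^k\rangle\le\tfrac{\mu_0}4\mathbb E\|x^k\|^2+C_0\mathbb E\|\tilde n^k\|^2 .$$
Insert these bounds in (4), multiply by $r^{-k}$, and sum over $k\le k_0$. With $\mathcal D=[v]_2^2+\delta[x^\perp]_2^2$ and $V^0\le C_0\Delta^2$, we obtain
$$r^{-k_0}\,\mathbb EV^{k_0+1}+\gamma\mu_0[x]_2^2+\tfrac1{40}\mathcal D\le C_0\Delta^2+C_0\gamma\big([\tilde n]_2^2+c_1[n]_2^2\big). \tag{14}$$
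It remains to absorb the last term.

**Cyclic option.** Here $\tilde n=n$. Put $\Lambda=\min\{M^2,\delta^{-1}\}$. Lemma 4 and $\bar v=-\bar e$ give
$$[n^\perp]_2^2\le C(\Lambda\mathcal D+M\Delta^2),\qquad [\bar n]_2^2\le C(M^2[e]_2^2+M\Delta^2).$$
Since $M^2[e]_2^2\le C_0c_1^2([x]_2^2+[n]_2^2)$, for small $c_1$ we have
$$[n]_2^2\le C\big(c_1^2[x]_2^2+\Lambda\mathcal D+M\Delta^2\big).$$
Both $\gamma\Lambda$ and $\gamma M$ are at most $c_1$. The right side of (14) is thus at most
$$C\Delta^2+Cc_1^2\gamma[x]_2^2+Cc_1\mathcal D .$$
For small $c_1$, the left side absorbs the last two terms. Hence $\|x^k\|^2\le Cr^k\Delta^2$ for all $k$. Lemma 4 with $q=\infty$ gives the same bound for $\omega^k$.

**SAGA option.** We have
$$(g^k-g^*,\,d^k)=(Hx^k+A^\top\eta^k,\,-D\eta^k)+\xi^k,$$
where $\xi^k=(\xi_1^k,\xi_2^k)$ has conditional mean zero. Let $S_k=\frac1M\sum_p\mathbb E\|h_p-\nabla J_p(\theta^*,w^*)\|^2$, evaluated at the start of iteration $k$, and let $W_k=\mathbb E(\|x^k\|^2+\|\eta^k\|^2)$. Bounding the variance by the second moment, and using the storage rule, gives
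$$\mathbb E\|\xi^k\|^2\le C_0W_k+2S_k,\qquad S_{k+1}\le\Big(1-\frac1M\Big)S_k+\frac{C_0}MW_k,\qquad S_0\le\Delta^2 .$$
By (10), $[\xi]_q\le C_0([x]_q+[\eta]_q+M^{1/q}\Delta)$.

Apply Lemma 3 to
$$\eta^{k+1}=(I-\gamma_2D)\eta^k-D^{-1}Av^k+\gamma_2\xi_2^k .$$
The coefficient of $[\xi]_q$ is at most $C_0\sqrt{c_2}$. For small $c_2$, it follows that
$$[\eta]_q\le C_0\sqrt{c_2}\,[x]_q+C\big([v]_q+M^{1/q}\Delta\big). \tag{15}$$
Since $\tilde n=A^\top\eta$ and $n=\tilde n+\xi_1$, the right side of (14) is at most
$$C\Delta^2+(C_0c_2+Cc_1)\gamma[x]_2^2+Cc_1[v]_2^2 .$$
Choose $c_2$, and then $c_1$, so that the left side absorbs the last two terms. Then $\mathbb E\|x^k\|^2\le Cr^k\Delta^2$ for all $k$. The same bound follows for $v^k$, for $\eta^k$ by (15) with $q=\infty$, and hence for $\omega^k$.

In both cases $1-r=c_1\mu_0/(32\tau)$, which proves the theorem. $\square$

## D. Proofs of the Remaining Results

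**Proof of Theorem 2.** Take zero rewards and $w^0=0$. The solution is then zero, $\Delta=\|\theta^0\|$, and the iterates are linear in $\theta^0$.

Consider the cyclic option. Let $G^k=\nabla_\theta J_{p_k}(\theta^k,w^k)$, with $G^k=0$ for $k<0$. Then
$$s^k-R^\top s^{k-1}=(G^k-G^{k-M})/M .$$
By (1) and (2), the sequences $\theta,G,s$ are absolutely summable. Write $\hat a=\sum_{k\ge0}z^{-k}a^k$. If $z^M=1$, then
$$(I-z^{-1}R^\top)\hat s=0,\qquad (zI-R)\hat\theta=z\theta^0-\gamma_1U^{-1}\hat s .$$
The map $\theta^0\mapsto\hat\theta$ has norm at most $K\sum_ke^{-k/T}\le K(1+T)$, also after complexification.

If $z\ne1$, then $z$ is not an eigenvalue of $R$. Thus $\hat s=0$ and $\hat\theta=z(zI-R)^{-1}\theta^0$, exactly as for gossip without gradients. This proves (3). For $M\ge2$, taking $z=e^{2\pi\mathrm i/M}$ and a consensus vector gives the bound $M/(2\pi)$. For $M=1$, that bound follows from $K\ge1$.

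If $z=1$, then $U^{-1}\hat s$ is a consensus vector. For mean-zero $\theta^0$ we get $\hat\theta^\perp=B^{-1}\theta^0$. Hence $K(1+T)\ge1/\nu$.

For the SAGA option, the expected iterates follow the cyclic recursion with the single sample $(A,D)$, so the bound $1/\nu$ applies again. Finally, take two reward sets that differ only at one sample $p$ with $\phi_p\ne0$. Their saddle points differ. With probability $(1-1/M)^k$, sample $p$ is not drawn in the first $k$ iterations, and the two runs from a common start coincide. Thus (1) forces $e^{-2/T}\ge1-1/M$, which implies $T\ge M-1$. $\square$

**Proof of Theorem 3.** Lemma 2 used only Assumption 2, the update (2), and $\sum_ig_i^*=0$. Strong convexity and cocoercivity, applied to each block, give
$$2\langle x,e\rangle\ge\gamma\mu\|x\|^2+\frac{\|e\|^2}{\gamma L}.$$
Take $\varepsilon=1/(12\tau)$, which is at most $\nu/12$ because $\tau\ge\sqrt\kappa/\nu$. Then $4\varepsilon\le\gamma\mu$ and $12+\varepsilon/(2\nu^2)\le1/(\gamma L)$. So (4) gives $V^{k+1}\le(1-\varepsilon/4)V^k$, proving the upper bound.

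For the lower bound, let $d=1$. With $f_i=u_i\mu\theta^2/2$ and $\theta^0=\mathbf 1$, we have $\|x^k\|=(1-\gamma\mu)^k\ge\frac12$ for $k\le1/(8\gamma\mu)$.

Next choose a mean-zero unit vector $a$ with $\|Ba\|=\nu$. Take $f_i=u_iL(\theta-a_i)^2/2$ and $\theta^0=a$. Then $\theta^*=0$, $s^0=0$ and $e^k=\gamma Lx^k$. Recursion (7) is now homogeneous and linear, so the increments of $(x^k,y^k)$ also satisfy it. They start at $(-Ba,Ba)$, whose energy is at most $2\nu^2$.

Applying (8) to the increments gives $\gamma L\sum_k\|v^k\|^2\le2\nu^2$. By Cauchy–Schwarz, $\|x^k-a\|^2\le2k\nu^2/(\gamma L)$. This is at most $\frac14$ for $k\le\gamma L/(8\nu^2)$. One of the two instances therefore covers all $k\le\tau/8$. $\square$

**Proof of Proposition 1.** (a) Taking expectations reduces the SAGA option to the cyclic option with $M=1$. Start the cyclic option with $w^0=0$ and an eigenvector of $R$ for $\lambda=1-\delta$. Suppose the error is $O(r^k)$ with $r<\lambda$. The scalar transforms along this eigenvector then converge for $z\in[\lambda,1]$.

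Put $F=\frac1M\sum_{j=0}^{M-1}z^{-j}>0$ and $\psi=z-1+\gamma_2F$. With $A=1-\gamma_0$, the updates give
$$\psi\hat w=\gamma_2AF\hat\theta,\qquad (z-\lambda)\hat s=(z-1)F(\rho\hat\theta+A\hat w),\qquad (z-\lambda)\hat\theta=z-\gamma_1\hat s .$$
Hence $\Pi\hat\theta=z(z-\lambda)\psi$, where
$$\Pi=(z-\lambda)^2\psi+\gamma_1(z-1)F(\rho\psi+\gamma_2A^2F).$$
Let $z_0$ be the largest zero of $(z-\lambda)\psi$ in $[\lambda,1)$. Since $\psi(1)>0$, we have $\psi(z_0)\ge0$, and so $\Pi(z_0)<0<\Pi(1)$. Thus $\Pi$ vanishes at a point of $(z_0,1)$. There $z(z-\lambda)\psi>0$, a contradiction.

(b) Let $\varphi=\pi/N$ and take the eigenvalue $\lambda=(1+e^{2\mathrm i\varphi})/2$. Then $\alpha:=1-\lambda=e^{\mathrm i(\varphi-\pi/2)}\sin\varphi$. This mode has characteristic polynomial $(z-\lambda)^2+\gamma(z-1)$. Its first two iterates have ratio $\lambda-\gamma$, which is not a root. Convergence therefore requires both roots to lie in the open unit disc.

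Write the roots as $1-\zeta_1$ and $1-\zeta_2$. Then
$$\operatorname{Re}\zeta_j>0,\qquad \zeta_1\zeta_2=\alpha^2,\qquad \zeta_1+\zeta_2=2\alpha+\gamma .$$
The arguments of the $\zeta_j$ sum to $2\varphi-\pi$, so each lies in $(-\frac\pi2,2\varphi-\frac\pi2)$. Their principal square roots $t_j$ have arguments in $(-\frac\pi4,\varphi-\frac\pi4)$. They satisfy $t_1t_2=\alpha$ and $(t_1-t_2)^2=\gamma$.

In particular, $t_1$ and $t_2$ have a common imaginary part, of modulus at most $\sqrt{|\alpha|}$. Comparing real parts gives
$$\sqrt\gamma\le\sqrt{\sin\varphi}\,\big(\cot(\tfrac\pi4-\varphi)-1\big)=O(N^{-3/2}).$$
The consensus mode decays as $(1-\gamma)^k$, so the time constant is $\Omega(N^3)$. $\square$
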